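# Sharp estimates for the local ℓᵖ-Lipschitz constants of deep random ReLU networks and a barrier to Lipschitz certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $p<2$, the global $\ell^p$-Lipschitz constant of a wide random ReLU network $\Phi:\mathbb R^d\to\mathbb R$ exceeds the dual norm of a typical gradient by a power of $d$. We determine how much of this excess disappears on an $\ell^p$-ball around a fixed input. For zero-bias networks with He initialization, we prove upper and lower bounds on the local Lipschitz constant that agree up to an absolute factor, jointly in the dimension, width, depth, radius and $p\in[1,\infty]$. On small balls the excess grows polynomially with the width. The lower bound limits every robustness certificate that divides the margin by a Lipschitz constant. At fixed depth and width $d^\gamma$, $\gamma>1$, the best such certificate is asymptotically exact for $p>p_*$ and loses a power of $d$ for $p<p_*$. The threshold $p_*$ rises from $6/5$ to $4/3$ as $\gamma$ rises to $3/2$, and then stays constant.

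## 1 Introduction

Lipschitz constants turn the margin of a classifier into a guarantee against adversarial perturbations. If $\Phi$ has $\ell^p$-Lipschitz constant $K$, then no perturbation of norm less than $|\Phi(x_0)|/K$ changes the sign of $\Phi(x_0)$. Only inputs near $x_0$ matter for this purpose, which suggests using the *local* constant
$$\operatorname{Lip}_p(\Phi;r):=\sup_{x\ne y\in x_0+rB_p}\frac{|\Phi(x)-\Phi(y)|}{\|x-y\|_p},$$
where $B_p$ is the closed unit ball of $\ell^p$.

We study this quantity at a fixed $x_0\in\mathbb S^{d-1}$ for networks
$$\Phi(x)=W^{(L)}\operatorname{ReLU}\big(W^{(L-1)}\cdots\operatorname{ReLU}(W^{(0)}x)\big)\tag{1.1}$$
with $L$ hidden layers of width $N$. All weights are independent. They have law $\mathcal N(0,2/N)$ in $W^{(0)},\dots,W^{(L-1)}$ and law $\mathcal N(0,1)$ in $W^{(L)}$. Let $1/p+1/p'=1$, let $G\sim\mathcal N(0,I_d)$, and put
$$\mu_p:=\mathbb E\|G\|_{p'},\qquad \alpha_p:=\max\{1,d^{1/2-1/p}\},\qquad n:=N/d .$$

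Dirksen, Finke, Geuchen, Stöger and Voigtlaender [5] proved that for $N\gtrsim dL^6\ln(eL)$ the global constant has order $\alpha_p\sqrt{d\ln(eL)}$. In contrast, $\|\nabla\Phi(x_0)\|_{p'}$ has order $\mu_p$. For $p<2$ these quantities differ by a power of $d$. One might hope that distant inputs cause the difference, so that localization removes it. We determine exactly how far localization improves the bounds of [5].

### 1.1 Main result for the local Lipschitz constants

The radius enters through $s:=L\,r\,d^{1/2-1/p}$. Define
$$\Psi_p(s):=\begin{cases}n^{1/3}s^{4/3}\min\{p',\ln(e/(ns))\}^{2/3}&\text{if }s<1/n,\\ \ln(1+s)&\text{if }s\ge 1/n.\end{cases}$$

**Theorem 1.1.** *There are absolute constants $C_0,C,c>0$ with the following property. Let $d\ge C_0$, $N\ge C_0dL^6\ln(eL)$, $p\in[1,\infty]$ and $0<r\le d^{1/p-1/2}$. With probability at least $1-C\exp(-c\mu_p^2/\alpha_p^2)$,*
$$\operatorname{Lip}_p(\Phi;r)\ge c\Big(\mu_p+\alpha_p\sqrt{d\,\Psi_p(s)}\Big).$$
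*If also $r\|x_0\|_{p'}\le1/2$, the reverse inequality holds with $C$ in place of $c$, with the same probability.*

The failure probability is at most $Cd^{-c}$. The last condition keeps the ball away from the origin, near which every gradient of $\Phi$ occurs by homogeneity. If all coordinates of $x_0$ have equal modulus, it reads $s\le L/2$. The theorem then interpolates between the pointwise estimate ($s\to0$) and the global estimate ($s=L/2$) of [5].

### 1.2 Main result for robustness certificates

The true and the Lipschitz-certified robustness radius are
$$R_p:=\inf\{\|h\|_p:\Phi(x_0+h)\Phi(x_0)\le0\},\qquad R_p^{\rm Lip}:=\sup\{r:r\operatorname{Lip}_p(\Phi;r)<|\Phi(x_0)|\}.$$
Thus $R_p^{\rm Lip}\le R_p$ is the certificate of Hein and Andriushchenko [10], evaluated with the *exact* local constant. Put
$$\Lambda':=\big(L^4Nd^{-6/p'}\big)^{1/10},\qquad\Lambda'':=\big(L^2d^{1-4/p'}\big)^{1/6},\qquad\Lambda:=\min\{\Lambda',\Lambda''\}.$$
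We write $X\lesssim_{\mathbb P}Y$ if $X/Y$ is bounded in probability, and $X\asymp_{\mathbb P}Y$ if also $Y\lesssim_{\mathbb P}X$.

**Theorem 1.2.** *Fix $p\in[1,\infty]$ and let $d\to\infty$ with $N\ge C_0dL^6\ln(eL)$ and $L=o(\sqrt d)$.*

1. *If $p>1$, then $R_p\asymp_{\mathbb P}d^{-1/p'}$ and $R_p/R_p^{\rm Lip}\asymp_{\mathbb P}1+\Lambda$.*
2. *If $\Lambda\to0$ and $N/d\to\infty$, then $R_p/R_p^{\rm Lip}\to1$ in probability.*
3. *If $p=1$, then $R_1\gtrsim_{\mathbb P}(\ln d)^{-1/2}$, whereas $1/\Lambda''\lesssim_{\mathbb P}R_1^{\rm Lip}\lesssim_{\mathbb P}1/\Lambda$. In particular, $R_1^{\rm Lip}\asymp_{\mathbb P}(L^2d)^{-1/6}$ for $N\ge d^{5/3}$.*

For fixed $L$ and $N\asymp d^\gamma$, the loss is therefore a positive power of $d$ exactly when
$$p<p_*:=\frac{6}{6-\min\{\gamma,3/2\}}.$$

| Width | Threshold $p_*$ | Order of $R_p/R_p^{\rm Lip}$ for $1<p<p_*$ |
|---|---|---|
| $N\asymp d$ | $6/5$ | $d^{1/10-3/(5p')}$ |
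| $N\ge d^{5/3}$ | $4/3$ | $d^{1/6-2/(3p')}$ |

The loss occurs already with one hidden layer, and no improvement in estimating Lipschitz constants can remove it.

### 1.3 Related work

1. **Lipschitz constants of random networks.** Global bounds for $p=2$ appear in [4, 7], and the sharp order for all $p$ in [5]. We follow [5] in conditioning on the hidden layers and applying chaining and Sudakov minoration to the output layer. For $s$ above a large constant, our lower bound follows from a two-point estimate of [5]. Theorem 1.2 concerns the range $s\to0$, which that estimate does not reach.

2. **Local linearity.** Bubeck et al. [3] and Bartlett et al. [2] bound the Euclidean variation of the gradient near a fixed input, and deduce $R_2\lesssim d^{-1/2}$ at fixed depth. Exactness of the certificate for $p=2$ is implicit in their work, in their ranges of widths. We know of no earlier sharp bounds for the local constants.

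3. **Local Lipschitz certificates.** These appear in [10] and underlie the CLEVER score [16]. Exact local constants are computed in [11]. Leino [12] shows that such certificates are incomplete for certain piecewise linear decision boundaries. Theorem 1.2 gives the order of the loss for a typical network.

4. **Random hyperplanes.** Lemma 2.2 is a version of the weight distribution condition and subspace count of Hand and Voroninski [9]. An exponent $2/3$ in the number of sign changes is familiar from [1, 13]. The use of a Dvoretzky-type theorem to cross many nearby hyperplanes comes from Dirksen, Mendelson and Stollenwerk [6]. Here we apply it to all $NL$ neurons at once, although their preactivations are nonlinear in the input.

### 1.4 Structure of the paper

Sections 2 and 3 collect preliminary estimates. Sections 4 and 5 state the two halves of Theorem 1.1 and outline their proofs. Section 6 proves Theorem 1.2. The appendices contain all remaining proofs in full.

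### 1.5 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. For a bounded set $V$, let $\operatorname{rad}V:=\sup_{v\in V}|v|$ and $w(V):=\mathbb E\sup_{v\in V}\langle G,v\rangle$, with $G$ standard Gaussian in the ambient space. Then $\operatorname{rad}B_p=\alpha_p$ and $\|z\|_{p'}\le\alpha_p|z|$. By [14, Proposition 2.4],
$$\mu_p\asymp d^{1/p'}\sqrt{\min\{p',\ln d\}},$$
and hence $c\ln d\le\mu_p^2/\alpha_p^2\le d$. The letters $C,c$ denote absolute constants that do not depend on $C_0$, which is chosen last. *With high probability* refers to the probability bound in Theorem 1.1.

## 2 Setting and preliminary results

### 2.1 Setting

**Assumption 2.1.** Throughout, $\Phi$ is the random network (1.1), $d\ge C_0$ and $N\ge C_0dL^6\ln(eL)$.

Put $a_0(x):=x$ and $a_{\ell+1}(x):=\operatorname{ReLU}(W^{(\ell)}a_\ell(x))$. The index $j$ runs over all $NL$ hidden neurons. In a formula involving $j$, the letter $\ell\in\{0,\dots,L-1\}$ denotes its layer.

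Let $g_j$ be the corresponding row of $\sqrt{N/2}\,W^{(\ell)}$, a standard Gaussian vector, and let $z_j(x):=\langle g_j,a_\ell(x)\rangle$. Neuron $j$ is *active* at $x$ if $z_j(x)>0$. We write $F(x,y)$ for the set of neurons active at exactly one of $x$ and $y$.

### 2.2 The formal gradient

Let $D_\ell(x)$ be the diagonal $0/1$ matrix marking the active neurons of layer $\ell$. As in [5], set
$$J_0(x):=I_d,\qquad J_{\ell+1}(x):=D_\ell(x)W^{(\ell)}J_\ell(x),\qquad\overline\nabla\Phi(x):=(W^{(L)}J_L(x))^T.$$
Then $a_\ell(x)=J_\ell(x)x$. The inputs with a given activation pattern form a convex set, so
$$a_\ell(x)-a_\ell(y)=\int_0^1J_\ell(y+t(x-y))(x-y)\,dt.\tag{2.1}$$
Call $x$ *generic* if no $z_j(x)$ vanishes. Near such a point $\Phi$ is linear. Hence
$$\sup_{x\in x_0+rB_p\text{ generic}}\|\overline\nabla\Phi(x)\|_{p'}\le\operatorname{Lip}_p(\Phi;r)\le\sup_{x\in x_0+rB_p}\|\overline\nabla\Phi(x)\|_{p'}.\tag{2.2}$$

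### 2.3 Regular layers

Let $\eta:=n^{-1/5}/L$. Let $\theta_\ell(x,y)$ be the angle between $a_\ell(x)$ and $a_\ell(y)$, and let $E_\ell(x,y)$ be the sum of the ranges of $J_\ell(x)$, $J_\ell(y)$ and $J_\ell(x_0)$. Layer $\ell$ is *regular* if, whenever $a_\ell(x),a_\ell(y)\ne0$ and $u\in E_\ell(x,y)$,
$$\big||D_\ell(x)W^{(\ell)}u|^2-|u|^2\big|\le\eta|u|^2,\tag{2.3}$$
$$|(D_\ell(x)-D_\ell(y))W^{(\ell)}u|^2\le(2\theta_\ell(x,y)+\eta)|u|^2.\tag{2.4}$$
Let $\mathcal E_\ell$ be the event that layers $0,\dots,\ell-1$ are regular. It is determined by $W^{(0)},\dots,W^{(\ell-1)}$. Put $\mathcal E:=\mathcal E_L$.

**Lemma 2.2.** $\mathbb P(\mathcal E)\ge1-e^{-d}$.

On $\mathcal E_\ell$, induction shows that for $x\ne0$ the singular values of $J_\ell(x)$ lie in $[1-L\eta,1+L\eta]$. By (2.1), the map $a_\ell$ is then $(1+L\eta)$-Lipschitz, and
$$\theta_\ell(x,y)\le\pi\frac{|a_\ell(x)-a_\ell(y)|}{|a_\ell(y)|}\le8|x-y|\qquad(x\ne0,\ |y|\ge1/2).\tag{2.5}$$

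Almost surely on $\mathcal E$, any fixed $x\neq0$ is generic. Moreover, $J_\ell^Tg_j\ne0$ almost surely for each of the finitely many nonzero values of $J_\ell$. So on $\mathcal E$ the nongeneric points lie in finitely many hyperplanes.

We say that a statement holds *on $\mathcal E$ except with probability $\delta$* if its failure event meets $\mathcal E$ in probability at most $\delta$.

### 2.4 Gaussian tools

Let $V$ be compact and $u\ge0$. For (G1)–(G3) see [15, Chapters 5, 7 and 8]. Fact (G4) combines [8] with Gaussian concentration.

- **(G1)** With probability at least $1-2e^{-u^2/2}$, $\sup_{v\in V}\langle G,v\rangle$ is within $u\operatorname{rad}V$ of $w(V)$. Also $w(V)\le\sqrt{2\ln\#V}\operatorname{rad}V$, and $w(f(V))\le Kw(V)$ for $K$-Lipschitz $f$.
- **(G2) Sudakov.** If $V$ contains $M$ points at mutual distances at least $\varepsilon$, then $w(V)\ge c\varepsilon\sqrt{\ln M}$.
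- **(G3) Talagrand.** Suppose $0\in V$, $Z_0=0$ and $\mathbb Ee^{t(Z_v-Z_{v'})}\le e^{t^2K^2|v-v'|^2}$ for all $t\in\mathbb R$ and $v,v'\in V$. Then $\sup_{v\in V}|Z_v|\le CK(w(V)+u\operatorname{rad}V)$ with probability at least $1-2e^{-u^2}$.
- **(G4) Gordon.** Let $A$ be a standard Gaussian matrix with $m$ rows. With probability at least $1-e^{-u^2/2}$,
$$\min_{|y|=1}\max_{v\in V}\langle y,Av\rangle\ge w(V)-(\sqrt m+u)\operatorname{rad}V.$$

## 3 Local bounds on the Jacobian and gradient

The lemmas of this section are proved in Appendix B. The first is essentially [5, Theorem 3.4].

**Lemma 3.1.** *With high probability, $\|\overline\nabla\Phi(x_0)\|_{p'}\asymp\mu_p$.*

Call a pair $(x,y)$ *close* if $|y|\ge1/2$ and $|x-y|\le1/(100L)$. For a unit vector $v$, define
$$Q(x,y;v):=\sum_{j\in F(x,y)}\langle g_j,J_\ell(y)v\rangle^2,$$
and let $Q_m$ be the part of this sum from layers $\ell<m$. The next lemma says that the contributions of the switched neurons add in squares. This gives the correct dependence on the depth.

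**Lemma 3.2.** *On $\mathcal E_m$, all close pairs $(x,y)$ and unit vectors $v$ satisfy*
$$|(J_m(x)-J_m(y))v|^2\asymp Q_m(x,y;v)/N,\qquad\|J_m(x)-J_m(y)\|^2\le CL(|x-y|+\eta).$$

For two fixed inputs, $Q$ has order $NL|x-y|$.

**Lemma 3.3.** *Fix a close pair $(x,y)$ and a unit vector $v$.*

1. *If $t\ge NL|x-y|$, then $Q(x,y;v)\le Ct$ on $\mathcal E$ except with probability $e^{-t}$.*
2. *There is an absolute $c_1>0$ with the following property. Suppose $v\perp x_0$ and $x,y\in x_0+\{x_0,v\}^\perp$ are within $c_1/L$ of $x_0$. Then $Q(x,y;v)\ge cNL|x-y|$ on $\mathcal E$ except with probability $e^{-cNL|x-y|}$.*

At the smallest scale we count activation patterns instead.

**Lemma 3.4.** *Fix $|y|\ge1/2$, a unit vector $v$ and $1\le k\le N/100$. Put $\tau:=k/(NL)$. Let $U\subseteq\tau B_2$ be compact, with $0\in U$ and $w(U)\le\tau\sqrt k$. On $\mathcal E$ except with probability $Ce^{-k}$,*
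$$\#\{F(y+h,y):h\in U\}\le e^{Ck}\qquad\text{and}\qquad\sup_{h\in U}Q(y+h,y;v)\le Ck.$$

## 4 The upper bound

We bound the oscillation of the gradient. Together with (2.2) and Lemma 3.1, this gives the upper bound in Theorem 1.1.

**Theorem 4.1.** *Let $s\le L$ and $r\|x_0\|_{p'}\le1/2$, and put $\lambda^2:=\min\{1,Lr\alpha_p\}+1/n$. With high probability,*
$$\sup_{x\in x_0+rB_p}\|\overline\nabla\Phi(x)-\overline\nabla\Phi(x_0)\|_{p'}\le C\Big(\alpha_p\sqrt{d\,\Psi_p(s)}+\lambda\mu_p\Big).$$

*Proof sketch.* By Lemmas 3.2 and 3.3, moving the input by $\varepsilon$ typically moves $J_L(x)v$ by $\sqrt{L\varepsilon}$. We chain down to the scale $\tau$ at which the metric entropy of the ball equals the number $NL\tau$ of switched neurons. Lemma 3.4 handles all smaller scales in one step. Testing against sparse directions $v$ then controls the $\ell^{p'}$-norm. Appendix C contains the full proof.

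## 5 The lower bound

**Theorem 5.1.** *If $s\le L$, then with high probability $\operatorname{Lip}_p(\Phi;r)\ge c\big(\mu_p+\alpha_p\sqrt{d\,\Psi_p(s)}\big)$.*

For $s<1/n$ the proof rests on the following construction, in which the inputs depend on the weights.

**Proposition 5.2.** *Let $C\le k\le d$ and $\tau:=k/(NL)$. Let $U\subseteq\tau B_2$ be a symmetric convex body with $w(U)=\tau\sqrt k$, and let $\nu\perp x_0$ be a unit vector. On $\mathcal E$ except with probability $Ce^{-ck}$, there are at least $e^{ck}$ generic points $x\in x_0+U$ whose vectors $J_L(x)\nu$ have mutual distances at least $c\sqrt{k/N}$.*

*Proof sketch of Theorem 5.1 for $p\le 2$ and $s\le1$.* Take a sparse direction $\nu$. The ball $rB_p$ contains $(s/L)B_2$. If $s\ge1/n$, a deterministic packing of this smaller ball gives $e^{cd}$ vectors $J_L(x)\nu$ at distances of order $\sqrt s$. Sudakov minoration then gives $\sqrt{ds}$.

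If $s<1/n$, we select about $k$ neurons, from all layers, whose preactivations at $x_0$ are smallest. Gordon's inequality lets us prescribe the signs of their linearizations, and the linearization error spoils only a small fraction of these signs. This yields Proposition 5.2, and hence the bound $k/\sqrt N$. Appendix D contains the full proof.

## 6 Robustness certificates

*Proof of Theorem 1.2.* On $\mathcal E$, given the hidden layers, $\Phi(x_0)$ is centered Gaussian with variance in $[1/4,4]$. Thus $|\Phi(x_0)|\asymp_{\mathbb P}1$.

Write $r=\rho d^{-1/p'}$ with $\rho$ bounded, so that $s=L\rho/\sqrt d\to0$. If $p>1$ or $\rho\to0$, then $r\|x_0\|_{p'}\le r\alpha_p\to0$, so our upper bounds apply. For $s\le1$,
$$c\min\{n^{1/3}s^{4/3},s\}\le\Psi_p(s)\le C\min\{(p')^{2/3}n^{1/3}s^{4/3},s\}.\tag{6.1}$$

**Step 1 (The certified radius).** Substitution gives
$$r\sqrt{d\min\{n^{1/3}s^{4/3},s\}}=\min\{(\Lambda'\rho)^{5/3},(\Lambda''\rho)^{3/2}\}=:f(\rho).$$
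For $1<p\le2$, Theorem 1.1 and (6.1) show that, with probability tending to one,
$$r\operatorname{Lip}_p(\Phi;r)\asymp\rho+f(\rho),$$
with constants depending on $p$. The same holds for $p>2$, since then both $f(\rho)$ and $r\alpha_p\sqrt{d\Psi_p(s)}=\rho\sqrt{\Psi_p(s)}$ are $o(\rho)$.

At $\rho=u/(1+\Lambda)$, the right side is at most $2u$ if $u\le1$, and at least $u/2$ if $u\ge2$. Since $r\operatorname{Lip}_p(\Phi;r)$ increases with $r$, we get $R_p^{\rm Lip}\asymp_{\mathbb P}d^{-1/p'}/(1+\Lambda)$.

For $p=1$ and $r\to0$, the same estimates give
$$cf(r)\le r\operatorname{Lip}_1(\Phi;r)\le C\big(r\sqrt{\ln d}+(\Lambda''r)^{3/2}\big).$$
Taking $r=u/\Lambda$ and $r=u/\Lambda''$ proves the bounds on $R_1^{\rm Lip}$. If $N\ge d^{5/3}$, then $\Lambda=\Lambda''$.

**Step 2 (Lower bound on the true radius).** On $\mathcal E$ the map $a_L$ is $2$-Lipschitz. By (G1), the conditional expectation of $\sup_{h\in rB_p}|\Phi(x_0+h)-\Phi(x_0)|$ is at most $4r\mu_p$. Markov's inequality gives $R_p\gtrsim_{\mathbb P}1/\mu_p$.

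**Step 3 (Upper bound on the true radius, and exactness).** Let $p>1$ and put
$$R_*:=|\Phi(x_0)|/\|\overline\nabla\Phi(x_0)\|_{p'}\asymp_{\mathbb P}d^{-1/p'}.$$
Suppose that $r\ge2R_*$, and that the oscillation in Theorem 4.1 is at most $\delta\|\overline\nabla\Phi(x_0)\|_{p'}$ with $\delta\le1/2$. By (2.2), and by (2.1) along a direction norming the gradient,
$$R_*/(1+\delta)\le R_p^{\rm Lip}\le R_p\le R_*/(1-\delta).$$
For a large constant $\rho$, the condition $r\ge2R_*$ holds with probability arbitrarily close to one. Theorem 4.1 and Lemma 3.1 permit
$$\delta=C\lambda+C\alpha_p\sqrt{d\Psi_p(s)}/\mu_p.$$

If $p\ge2$, then $Lr\alpha_p=s$, so $\delta\le Cn^{-1/2}+o(1)\le1/2$. This proves assertions 1 and 2 for $p\ge2$. For $p<2$, assertion 1 follows from $R_p\le d^{1/p-1/2}R_2$.

Finally, let $p<2$ and $\Lambda\to0$, which excludes $p=1$. The second term of $\delta$ is $O(f(\rho)/\rho)=o(1)$. Also $Ld^{-1/p'}\le\min\{(\Lambda')^{5/3},(\Lambda'')^{3/2}\}\to0$, because $L^2\le d\le N$. So $\delta\to0$ if $n\to\infty$. ∎

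# Appendix

## A Proof of Lemma 2.2

We first record a fact about one neuron. Let $a,a'\ne0$ lie in a plane $\Pi$ and form the angle $\theta$. Let $\mathcal S$ be the event that exactly one of $\langle G,a\rangle$ and $\langle G,a'\rangle$ is positive. It has probability $\theta/\pi$ and depends only on the direction of the projection of $G$ onto $\Pi$. Projecting onto a three-dimensional space containing $\Pi$ and a given vector $u$, we obtain
$$\langle G,u\rangle^2\le|u|^2\chi,\qquad\text{with }\chi\sim\chi_3^2\text{ independent of }\mathcal S.\tag{A.1}$$

Now condition on the layers before $\ell$. By the Sauer–Shelah lemma, applied layer by layer, $J_\ell(x)$ takes at most $(en)^{d\ell}$ values. So there are at most $(en)^{2dL}$ spaces $E=E_\ell(x,y)$. Each has dimension at most $3d$ and contains $a_\ell(x)$ and $a_\ell(y)$.

Fix $E$ and a unit vector $u\in E$. Let $\mathcal H$ consist of the half-spaces $\{g:\langle g,a\rangle>0\}$, $a\in E$, and their pairwise symmetric differences. The sets $H\cap\{\langle g,u\rangle^2>z\}$, with $H\in\mathcal H$ and $z\ge0$, form a class of VC dimension at most $Cd$.

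Take $t:=CdL\ln n\le N$. By the VC inequality [15, Theorem 8.3.23] and bounded differences, the empirical frequencies of these sets are uniformly within $C\sqrt{t/N}$ of their probabilities, except with probability $e^{-t}$.

Integrate this bound over $0\le z\le M:=4\ln n$. The remaining part $(\langle g,u\rangle^2-M)_+$ has mean at most $4n^{-2}$. By Bernstein's inequality, its empirical mean is at most $4n^{-2}+C\sqrt{t/N}$, except with probability $2e^{-t}$. Summing over the neurons of layer $\ell$, we get
$$\sup_{H\in\mathcal H}\Big|\frac1N\sum_j\mathbf 1_H(g_j)\langle g_j,u\rangle^2-\mathbb E\,\mathbf 1_H(G)\langle G,u\rangle^2\Big|\le C\sqrt{\frac{L\ln^3n}{n}}\le\frac\eta4.$$
The last step uses $L\le n^{1/6}$ and $n\ge C_0$.

Take a union bound over $\ell$, over $E$, and over a $1/4$-net of the unit sphere of $E$ with at most $9^{3d}$ points. The total failure probability is at most $e^{-d}$. For fixed $H$ the deviation is a quadratic form in $u$, so it is at most $\eta/2$ on the whole sphere.

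The expectation is $1/2$ for a half-space. For a symmetric difference it is at most $3\theta/\pi\le\theta$, by (A.1). Multiplying by $2$ gives (2.3) and (2.4). ∎

## B Proofs of the local bounds

*Proof of Lemma 3.1.* We have $\|\overline\nabla\Phi(x_0)\|_{p'}=\sup_{u\in V}W^{(L)}u$ for $V:=J_L(x_0)B_p$. On $\mathcal E$, (G1) gives $\mu_p/2\le w(V)\le2\mu_p$, and $\operatorname{rad}V\le2\alpha_p$. Concentration finishes the proof. ∎

*Proof of Lemma 3.2.* Put $\Delta_\ell:=(J_\ell(x)-J_\ell(y))v$ and $b_\ell:=(D_\ell(x)-D_\ell(y))W^{(\ell)}J_\ell(y)v$. Then
$$\Delta_0=0,\qquad\Delta_{\ell+1}=D_\ell(x)W^{(\ell)}\Delta_\ell+b_\ell,\qquad\sum_{\ell<m}|b_\ell|^2=2Q_m/N.$$
Since $b_\ell$ is supported on the switched neurons,
$$2|\langle D_\ell(x)W^{(\ell)}\Delta_\ell,b_\ell\rangle|\le2|(D_\ell(x)-D_\ell(y))W^{(\ell)}\Delta_\ell|^2+\tfrac12|b_\ell|^2.$$
As $\Delta_\ell\in E_\ell(x,y)$, (2.3) and (2.4) give
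$$\big||\Delta_{\ell+1}|^2-|\Delta_\ell|^2-|b_\ell|^2\big|\le(4\theta_\ell+3\eta)|\Delta_\ell|^2+\tfrac12|b_\ell|^2.$$
By (2.5), $4\theta_\ell+3\eta\le1/(2L)$. Iteration yields
$$\tfrac14\sum_{\ell<m}|b_\ell|^2\le|\Delta_m|^2\le3\sum_{\ell<m}|b_\ell|^2.$$
This is the first claim. The second follows because $|b_\ell|^2\le C(|x-y|+\eta)$ by (2.4). ∎

*Proof of Lemma 3.3.* Condition on the layers before $\ell$ and suppose that $\mathcal E_\ell$ holds. The $N$ terms $q_j:=\mathbf 1_{j\in F(x,y)}\langle g_j,J_\ell(y)v\rangle^2$ of layer $\ell$ are then independent.

By (A.1) and (2.5), $\mathbb Ee^{q_j/8}\le1+C|x-y|$. Integrating out the layers from last to first gives $\mathbb E[\mathbf 1_{\mathcal E}e^{Q/8}]\le e^{CNL|x-y|}$. Markov's inequality proves assertion 1.

For assertion 2, let $O$ be the isometry in the polar decomposition of $J_\ell(x_0)$. If $c_1$ is small, Lemma 3.2 gives $\|J_\ell(x')-O\|\le1/20$ whenever $|x'-x_0|\le c_1/L$. By (2.1), the vectors
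$$a_\ell(y),\qquad\frac{a_\ell(x)-a_\ell(y)}{|x-y|},\qquad J_\ell(y)v$$
are within $1/10$ of the orthonormal vectors $Ox_0$, $O(x-y)/|x-y|$ and $Ov$. So each of them has distance at least $1/2$ from the span of the other two.

It follows that $\theta_\ell\ge|x-y|/4$. It also follows that, given the projection of $g_j$ onto $\operatorname{span}\{a_\ell(x),a_\ell(y)\}$, the variable $\langle g_j,J_\ell(y)v\rangle$ is Gaussian with variance at least $1/4$. Hence $\mathbb P(q_j\ge1)\ge c|x-y|$. As before, $\mathbb E[\mathbf 1_{\mathcal E}e^{-Q}]\le e^{-cNL|x-y|}$, and Markov's inequality applies. ∎

For Lemma 3.4 we condition on the preactivations at a fixed input $y$. Let $\hat a_\ell:=a_\ell(y)/|a_\ell(y)|$, or a fixed unit vector if $a_\ell(y)=0$. Write
$$g_j=\xi_j\hat a_\ell+\tilde g_j,\qquad\tilde g_j\perp\hat a_\ell.\tag{B.1}$$
Complete $\hat a_\ell$ to an orthonormal basis that depends only on earlier layers. The coordinates of all the $g_j$ in these bases are i.i.d. standard Gaussian, and they determine the layers recursively. Thus the $\xi_j$ are i.i.d. standard Gaussian. Given all of $\xi=(\xi_j)$ and the earlier layers, the $\tilde g_j$ of layer $\ell$ are independent standard Gaussian vectors in $\hat a_\ell^\perp$.

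**Lemma B.1.** *Let $U\ni0$ be compact. Let $f_\ell$ be $K$-Lipschitz maps on $U$ with $f_\ell(0)=0$, each determined by the layers before $\ell$. Let $S$ be a set of neurons determined by $\xi$. Given $\xi$, with probability at least $1-2e^{-u^2}$,*
$$\sup_{h\in U}\Big(\sum_{j\in S}\langle\tilde g_j,f_\ell(h)\rangle^2\Big)^{1/2}\le CK\big(w(U)+(\sqrt{\#S}+u)\operatorname{rad}U\big).$$

*Proof.* Let $R:=\operatorname{rad}U$. For $\beta$ in the unit ball of $\mathbb R^S$, put $Z_{(R\beta,h)}:=\sum_{j\in S}\beta_j\langle\tilde g_j,f_\ell(h)\rangle$. Given $\xi$ and the earlier layers, the contribution of one layer to $Z_{(R\beta,h)}-Z_{(R\beta',h')}$ is centered Gaussian. Its variance is at most
$$2K^2\sum_j\big(R^2(\beta_j-\beta_j')^2+(\beta_j')^2|h-h'|^2\big),$$
where the sum runs over the neurons of $S$ in that layer. These deterministic bounds add up to at most $2K^2(R^2|\beta-\beta'|^2+|h-h'|^2)$. So (G3) applies, and the index set has Gaussian width at most $R\sqrt{\#S}+w(U)$. ∎

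*Proof of Lemma 3.4.* Put $f_\ell(h):=\mathbf 1_{\mathcal E_\ell}(a_\ell(y+h)-a_\ell(y))$, which is $2$-Lipschitz, and $X_j(h):=\langle\tilde g_j,f_\ell(h)\rangle$. On $\mathcal E$,
$$z_j(y+h)=\xi_j\langle\hat a_\ell,a_\ell(y+h)\rangle+X_j(h),\qquad\langle\hat a_\ell,a_\ell(y+h)\rangle\ge1/4.$$
Therefore
$$j\in F(y+h,y)\quad\Longrightarrow\quad|\xi_j|\le4|X_j(h)|.\tag{B.2}$$

For $m\ge0$, let $S_m:=\{j:|\xi_j|\le2^m\tau\}$, and let $S_{-1}:=\varnothing$. Then $\#S_m$ is binomial with mean at most $2^mk$. Apply Chernoff's bound, and Lemma B.1 with $u^2=2^mk$. Except with probability $\sum_m3e^{-2^mk}\le Ce^{-k}$, all $m$ satisfy
$$\#S_m\le3\cdot2^mk,\qquad\sup_{h\in U}\sum_{j\in S_m}X_j(h)^2\le C\tau^22^mk.$$
By (B.2), every set $F=F(y+h,y)$ then satisfies
$$\#\big(F\cap(S_m\setminus S_{m-1})\big)\le C2^{-m}k\qquad(m\ge0).$$

Let $\mathcal F$ be the family of all sets of neurons obeying these constraints. It is determined by $\xi$, and its members have at most $Ck$ elements. A set of size $M$ has at most $\beta^{-i}(1+\beta)^M\le\beta^{-i}e^{\beta M}$ subsets of size at most $i$, for any $\beta\in(0,1]$. Using $\beta=4^{-m}$ at level $m$, we obtain
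$$\ln\#\mathcal F\le C\sum_{m\ge0}(m+1)2^{-m}k\le Ck.$$
This proves the first claim.

For the second, use (B.1) to write
$$Q(y+h,y;v)\le C\sum_{j\in F}\xi_j^2+2\sum_{j\in F}\langle\tilde g_j,J_\ell(y)v\rangle^2.$$
Apply Lemma B.1 to the set of all neurons, with $u^2=k$. By (B.2), the first sum is at most $C\tau^2(NL+k)\le Ck$.

For the second sum, apply Lemma B.1 to each $S\in\mathcal F$, with the segment $[0,v]$ in place of $U$, the maps $\mathbf 1_{\mathcal E_\ell}J_\ell(y)$, and $u^2=k+\ln\#\mathcal F$. A union bound shows that this sum is also at most $Ck$. ∎

## C Proof of Theorem 4.1

In Appendices C and D we write
$$T:=rB_p,\qquad\varepsilon_0:=s/L=rd^{1/2-1/p},\qquad\omega(\varepsilon):=w(T\cap\varepsilon B_2).$$
For $t\ge1$, put $q(t):=\min\{p',\ln(et)\}$ and $\phi(t):=q(t)/t^2$. For $t\le1$, put $\phi(t):=\ln(e/t)$. The function $\phi$ is continuous and decreasing. The following estimates for $\ell^p$-balls are standard, and we include their proof.

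**Lemma C.1.**

1. *For $t\ge1$, $\omega(t\varepsilon_0)\le C\varepsilon_0\sqrt{dq(t)}$.*
2. *For $p\le2$ and $1\le t\le\sqrt d$, $\omega(t\varepsilon_0)\ge c\varepsilon_0\sqrt{dq(t)}$.*
3. *Let $H(\varepsilon):=C_1d\,\phi(\varepsilon/\varepsilon_0)$ with a large absolute $C_1\ge1$. Then $2\omega(\varepsilon)\le\varepsilon\sqrt{H(\varepsilon)}$, and $T$ contains an $\varepsilon$-net with at most $e^{H(\varepsilon)}$ points.*

*Proof.* Note that $rd^{1/p'}=\varepsilon_0\sqrt d$, so $\omega\le r\mu_p\le C\varepsilon_0\sqrt{dp'}$. Splitting the coordinates of $G$ at height $u$ also gives
$$\omega(t\varepsilon_0)\le rd^{1/p'}u+Ct\varepsilon_0\sqrt d\,e^{-u^2/8}.$$
The choice $u^2=8\ln(et)$ proves assertion 1.

For assertion 2, let $m:=\lceil de^{1-q(t)}\rceil$. Consider the vectors with $m$ entries $\pm rm^{-1/p}$ and all other entries zero. They lie in $T$ and have length $\varepsilon_0(d/m)^{1/p-1/2}\le t\varepsilon_0$. Their Gaussian width is at least $crm^{1/p'}\sqrt{\ln(ed/m)}$. Finally, $(m/d)^{1/p'}\ge1/e$ and $\ln(ed/m)\ge q(t)/2$.

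Assertion 1 and the bound $\omega(\varepsilon)\le\varepsilon\sqrt d$ give $\omega(\varepsilon)^2/\varepsilon^2\le Cd\min\{1,\phi(\varepsilon/\varepsilon_0)\}$. For $y\in T$, the set $T\cap(y+2\varepsilon B_2)$ lies in $y+2(T\cap\varepsilon B_2)$. By (G2), it has an $\varepsilon$-net of size at most $\exp(C\omega(\varepsilon)^2/\varepsilon^2)$. Iterating over dyadic scales proves assertion 3, since $\sum_{i\ge0}\min\{1,\phi(2^it)\}\le C\phi(t)$. ∎

*Proof of Theorem 4.1.* Every $x\in x_0+T$ satisfies $|x|\ge\langle x,x_0\rangle\ge1/2$.

**Step 1 (Chaining in one direction).** Fix a unit vector $v$ and $1\le t\le5d$. Define $\tau$ and $k$ by
$$k=NL\tau=H(\tau)+t.$$
Since $s\le L$, we have $H(1/(200L))+t\le Cd\ln(eL)\le N/200$. Thus $\tau\le1/(200L)$.

Let $\tau_i:=2^i\tau$, and let $I\ge0$ be minimal with $\tau_I\ge\min\{r\alpha_p,1/(200L)\}$. Then $\tau_I\le1/(100L)$. For $0\le i\le I$, choose a $\tau_i$-net $T_i\subseteq x_0+T$ as in Lemma C.1. If $\tau_I\ge r\alpha_p$, take $T_I=\{x_0\}$.

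For $x\in x_0+T$, let $y_0\in T_0$ be nearest to $x$, let $y_{i+1}\in T_{i+1}$ be nearest to $y_i$, and put $y_{I+1}:=x_0$. As $x$ varies, define
$$V_*:=\{(J_L(x)-J_L(y_0))v\},\qquad V_i:=\{(J_L(y_i)-J_L(y_{i+1}))v\}.$$
Then $(J_L(x)-J_L(x_0))v\in V_*+V_0+\dots+V_I$, and $\ln\#V_i\le H(\tau_i)$.

Apply Lemma 3.4 at every $y_0\in T_0$, with $U=2T\cap\tau B_2$. For $i<I$, apply Lemma 3.3(1) to every pair $(y_i,y_{i+1})$, with parameter $2^{i+1}k$. The total failure probability is at most
$$Ce^{H(\tau)-k}+\sum_{i\ge0}e^{H(\tau)-2^{i+1}k}\le Ce^{-t}.$$
The matrix $J_L(x)$ is determined by $y_0$ and $F(x,y_0)$. With Lemma 3.2, we obtain on $\mathcal E$ that
$$\ln\#V_*\le Ck,\qquad\operatorname{rad}V_*\le C\sqrt{L\tau},\qquad\operatorname{rad}V_i\le C\sqrt{L\tau_i}.$$
The last bound also holds for $i=I$. Indeed, either $V_I=\{0\}$, or $L\tau_I\ge1/200$ and $\operatorname{rad}V_I\le4$.

Put $\Sigma:=\sum_{i\le I}\sqrt{L\tau_iH(\tau_i)}$. Apply (G1) to $W^{(L)}$. On $\mathcal E$ except with probability $Ce^{-t}$,
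$$\sup_{x\in x_0+T}|\langle\overline\nabla\Phi(x)-\overline\nabla\Phi(x_0),v\rangle|\le C\big(\Sigma+\sqrt{L\tau_It}\big)\le C\big(\Sigma+\lambda\sqrt t\big).\tag{C.1}$$
The second inequality uses $L\tau_I\le L\tau+2\min\{1,Lr\alpha_p\}$ and
$$L\tau t=\frac{tH(\tau)+t^2}N\le L\tau H(\tau)+\frac{5t}n.$$

**Step 2 (The entropy sum).** We claim that $\Sigma^2\le Cd\Psi_p(s)$. With $u_i:=\tau_i/\varepsilon_0\le1/s$, we have
$$\Sigma=\sqrt{C_1ds}\,\sum_{i\le I}\sqrt{u_i\phi(u_i)}.$$
For $u\le1$, the terms with $u_i\le u$ add up to at most $C\sqrt{u\phi(u)}$. For $u\ge1$, the same bound holds for the terms with $u_i\ge u$. Hence $\Sigma^2\le Cds$ always, and $\Sigma^2\le Cd\ln(es)$ if $s\ge1$. This settles the case $s\ge1/n$.

Now let $b:=ns<1$. The inequality $NL\tau\ge H(\tau)$ gives $bu_0\ge\phi(u_0)$. Thus $u_0>1$ and $bu_0^3\ge q(u_0)$. It follows that
$$q(u_0)/u_0\le b^{1/3}q(1/b)^{2/3}.$$
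For $u_0\le1/b$ this is immediate. For $u_0>1/b$, use that $q(u)/u$ decreases and that $q(1/b)\le1/b$. So $\Sigma^2\le Cds\,q(u_0)/u_0\le Cd\Psi_p(s)$.

**Step 3 (All directions).** Let $z_1^*\ge\dots\ge z_d^*$ be the ordered moduli of the entries of $z\in\mathbb R^d$, and let $|z|_{(m)}$ be the Euclidean norm of the first $m$ of them. There is a set $\mathcal V_m$ of at most $(5ed/m)^m$ unit vectors with $|z|_{(m)}\le2\max_{v\in\mathcal V_m}\langle z,v\rangle$ for all $z$.

Apply (C.1) to each $v\in\mathcal V_m$, with $t=\mu_p^2/\alpha_p^2+4m\ln(ed/m)$, and take a union bound over $v$ and $m$. With high probability, every $z=\overline\nabla\Phi(x)-\overline\nabla\Phi(x_0)$, $x\in x_0+T$, satisfies $|z|_{(m)}\le A+\sqrt m\,\beta_m$ for all $m$, where
$$A:=C\big(\sqrt{d\Psi_p(s)}+\lambda\mu_p/\alpha_p\big),\qquad\beta_m:=C\lambda\sqrt{\ln(ed/m)}.$$
Let $m$ be the largest index with $z_m^*>2\beta_m$, or $m=0$ if there is none. Then $\sqrt m\,\beta_m\le|z|_{(m)}/2$, so $|z|_{(m)}\le2A$. All later entries satisfy $z_i^*\le2\beta_i$. Hence
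$$\|z\|_{p'}\le2\alpha_pA+2\|\beta\|_{p'}.$$
Since $\|\beta\|_{p'}\le C\lambda d^{1/p'}\sqrt{\min\{p',\ln d\}}\le C\lambda\mu_p$, the theorem follows. ∎

## D Proof of Theorem 5.1

### D.1 Proof of Proposition 5.2

Use the decomposition (B.1) at $y=x_0$. Put $\zeta:=n^{-1/10}$. Then $L\eta=\zeta^2$ and $L\tau\le1/n\le\zeta^2$. In particular, any two points of $x_0+U$ form a close pair.

**Step 1 (Linearization).** Choose linear isometries $O_\ell$ on $\mathbb R^d$, each determined by the layers before $\ell$, such that $O_\ell x_0=\hat a_\ell$ always and $\|O_\ell-J_\ell(x_0)\|\le3L\eta$ on $\mathcal E_\ell$. On $\mathcal E_\ell$, one can take the polar factor of $J_\ell(x_0)$ followed by a plane rotation.

By Lemma 3.2 and (2.1), the map
$$f_\ell(h):=\mathbf 1_{\mathcal E_\ell}\big(a_\ell(x_0+h)-a_\ell(x_0)-O_\ell h\big)$$
is $C\zeta$-Lipschitz on $U$.

Put $\gamma_j:=O_\ell^T\tilde g_j$. Given $\xi$ and the earlier layers, the $\gamma_j$ of layer $\ell$ are independent standard Gaussian vectors in $x_0^\perp$. So, given $\xi$, all the $\gamma_j$ are i.i.d. On $\mathcal E$,
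$$z_j(x_0+h)=\xi_j\langle\hat a_\ell,a_\ell(x_0+h)\rangle+\langle\gamma_j,h\rangle+\langle\tilde g_j,f_\ell(h)\rangle.\tag{D.1}$$

**Step 2 (Selecting neurons).** Let
$$S:=\{j:|\xi_j|\le\tau/100\},\qquad S':=\{j\in S:|\langle g_j,J_\ell(x_0)\nu\rangle|\ge1\}.$$
We claim that the following hold on $\mathcal E$ except with probability $Ce^{-ck}$, for an absolute $c_2>0$.

- (i) $\#S\le k/25$ and $\#S'\ge c_2k$.
- (ii) For every $\sigma\in\{\pm1\}^S$ there is $h_\sigma\in\frac12U$ with $\langle\gamma_j,h_\sigma\rangle=\tau\sigma_j$ for all $j\in S$.
- (iii) $\sum_{j\in S}\langle\tilde g_j,f_\ell(h)\rangle^2\le C\zeta^2\tau^2k$ for all $h\in U$.
- (iv) $|(J_\ell(y)-J_\ell(x_0))\nu|^2\le Ck/N$ for all $y\in x_0+U$ and all $\ell$.

For (i), note that $\#S$ is binomial with mean at most $k/100$. On $\mathcal E_\ell$, the vector $J_\ell(x_0)\nu$ is within $3L\eta$ of the unit vector $O_\ell\nu\perp\hat a_\ell$. So, given the earlier layers, the neurons of layer $\ell$ belong to $S'$ independently, each with probability at least $c\tau$. This gives $\mathbb E[\mathbf 1_{\mathcal E}e^{-\#S'}]\le e^{-ck}$. Chernoff's and Markov's inequalities now prove (i).

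For (ii), condition on $\xi$ with $\#S\le k/25$. Let $A$ be the matrix with rows $\gamma_j$, $j\in S$. The projection of $U$ onto $x_0^\perp$ has Gaussian width at least $w(U)-\tau$. Applying (G4) to this projection with $u=\sqrt k/5$ gives
$$\min_{|y|=1}\max_{h\in U}\langle y,Ah\rangle\ge\tau\big(\sqrt k-1-\tfrac25\sqrt k\big)\ge\tfrac12\tau\sqrt k.$$
So the convex set $AU$ contains the centered Euclidean ball of radius $\tau\sqrt k/2$. Since $|\tau\sigma|\le\tau\sqrt k/5$, (ii) follows.

Claim (iii) is Lemma B.1 with $u^2=k$. Claim (iv) follows from Lemmas 3.4 and 3.2.

**Step 3 (Separation).** Evaluate (D.1) at $h_\sigma$ for $j\in S$. The first term has modulus at most $\tau/50$, and the second equals $\tau\sigma_j$. By (iii), the third exceeds $\tau/2$ in modulus for at most $C\zeta^2k$ indices. For all other $j\in S$, we have $\sigma_jz_j(x_0+h_\sigma)>0$. Move $x_0+h_\sigma$ to a generic point $x_\sigma\in x_0+U$ while preserving these strict inequalities.

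The Gilbert–Varshamov bound supplies at least $e^{c_2k/8}$ sign vectors, any two of which differ on at least a quarter of $S'$. Let $x,y$ be two of the corresponding points. For large $C_0$, we have $\#(F(x,y)\cap S')\ge c_2k/8$, and therefore
$$\sum_{j\in F(x,y)}\langle g_j,J_\ell(x_0)\nu\rangle^2\ge c_2k/8.$$
The vector $(J_\ell(y)-J_\ell(x_0))\nu$ belongs to $E_\ell(x,y)$. So (2.4), (2.5) and (iv) give
$$\sum_{j\in F(x,y)}\langle g_j,(J_\ell(y)-J_\ell(x_0))\nu\rangle^2\le\frac N2\cdot L(32\tau+\eta)\cdot\frac{Ck}N\le C\zeta^2k.$$
By the triangle inequality, $Q(x,y;\nu)\ge ck$. Lemma 3.2 completes the proof. ∎

### D.2 Concluding the proof

By Lemma 3.1 and (2.2), $\operatorname{Lip}_p(\Phi;r)\ge c\mu_p$ with high probability. We may therefore assume that
$$d\Psi_p(s)\ge K\mu_p^2/\alpha_p^2\tag{D.2}$$
for a large absolute $K$. Let $C_2$ be the large absolute constant needed in Case 3 below. For $p>2$ we have $\mu_p^2/\alpha_p^2\ge cd$, so we can choose $K$ such that (D.2) forces $s\ge C_2$. The three cases below are then exhaustive.

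Split off $m:=\lfloor d/3\rfloor\ge d/4$ disjoint triples of coordinates. On the $i$-th triple, choose orthonormal vectors $e_i',e_i''$ that are orthogonal to $x_0$. Put $\nu:=e_1''$ if $p\le2$, and $\nu:=m^{-1/2}\sum_ie_i''$ if $p>2$. Then $\nu\perp x_0$, $|\nu|=1$ and $\|\nu\|_p\le2/\alpha_p$.

In each case we find, with high probability, a set $V\subseteq2B_2$ in $\mathbb R^N$ that is determined by the hidden layers and has two properties:

- $W^{(L)}u\le\|\nu\|_p\operatorname{Lip}_p(\Phi;r)$ for all $u\in V$;
- $V$ is $\delta$-separated for some $\delta$ with $\delta^2\ln\#V\ge cd\Psi_p(s)$.

The theorem then follows from (G2), (G1) and (D.2). Vectors $J_L(x)\nu$ at generic points $x\in x_0+T$ have the first property by (2.2).

**Case 1: $p\le2$ and $b:=ns<1$.** Here $d\Psi_p(s)=(d/n)b^{4/3}q(1/b)^{2/3}\le db^{2/3}$. So (D.2) gives $b^{-1/3}\le\sqrt d$.

The function $\omega(\tau)/\tau$ is continuous, positive, nonincreasing and at most $\sqrt d$. Hence there are $\tau>0$ and $k\le d$ with
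$$k=NL\tau=\omega(\tau)^2/\tau^2.$$
Put $u:=\tau/\varepsilon_0$. Since $\varepsilon_0B_2\subseteq T$, we have
$$bu^3=\frac{\omega(\tau)^2}{d\varepsilon_0^2}\ge\frac12\min\{u,1\}^2,$$
and so $2u\ge b^{-1/3}$. By Lemma C.1(2),
$$\omega(\tau)\ge\tfrac12\omega(b^{-1/3}\varepsilon_0)\ge c\varepsilon_0\sqrt{dq(1/b)}.$$
Thus $k^{3/2}=NL\omega(\tau)\ge cd^{3/2}b\sqrt{q(1/b)}$, which gives $k\ge k^2/N\ge cd\Psi_p(s)$. In particular $k\ge C$, by (D.2). Proposition 5.2 with $U=T\cap\tau B_2$ provides $V$.

**Case 2: $p\le2$ and $1/n\le s\le C_2$.** Shrinking $r$ by at most a constant factor, we may assume $1/n\le s\le\min\{c_1,1/200\}$. The ball $x_0+(\varepsilon_0B_2\cap\{x_0,\nu\}^\perp)$ lies in $x_0+T$ and contains $2^{d-2}$ points at mutual distances at least $\varepsilon_0/2$.

Keep $\lceil e^{c_3d}\rceil$ of these points. For each pair, Lemma 3.3(2) fails with probability at most $e^{-cNs}\le e^{-cd}$. For small $c_3$, a union bound and Lemma 3.2 show that their vectors $J_L(x)\nu$ are $c\sqrt s$-separated with high probability. These vectors form $V$.

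**Case 3: $C_2\le s\le L$.** We use [5, Proposition F.9], which states the following. There are absolute constants $h_0\in(0,1)$ and $c>0$ such that, with $h:=h_0/L$ and
$$v_x:=\frac{a_L(x+h\nu)-a_L(x-h\nu)}{2h},$$
any two fixed unit vectors $x,x'\perp\nu$ with $|x-x'|\ge1/(12eL)$ satisfy $|v_x-v_{x'}|\ge c$ and $|v_x|^2,|v_{x'}|^2\le2$, with probability at least $1-96L\exp(-cN/L^6)$.

Consider the cube
$$\Big\{\sum_{i\le m}t_ie_i':|t_i|\le\varepsilon_0/(4\sqrt d)\Big\}\subseteq\tfrac14T\cap\tfrac14B_2\cap\{x_0,\nu\}^\perp.$$
A volume comparison gives at least $(cs)^m$ points of this cube at mutual distances at least $1/L$. For large $C_2$ we can keep $M:=\lceil(1+s)^{d/10}\rceil$ of them. Translate them by $x_0$, and write $\hat y:=y/|y|$. Two of the resulting points satisfy $\big||y|-|y'|\big|\le|y-y'|/4$, so
$$|\hat y-\hat y'|^2=\frac{|y-y'|^2-(|y|-|y'|)^2}{|y||y'|}\ge\frac1{4L^2}.$$
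The quoted estimate therefore holds for all pairs, except with probability $96LM^2\exp(-cN/L^6)\le e^{-d}$.

Take $V:=\{v_{\hat y}\}$. By homogeneity,
$$W^{(L)}v_{\hat y}=\frac{\Phi(y+h|y|\nu)-\Phi(y-h|y|\nu)}{2h|y|}.$$
Both arguments of $\Phi$ lie within $\ell^p$-distance $r/4+4/(L\alpha_p)\le r$ of $x_0$, because $Lr\alpha_p\ge s\ge C_2$. So $V$ has both required properties. ∎
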